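# Simplifying the Regret Analysis of Pareto UCB1\* on the Multi-Objective Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bound of Durand, Bordet, and Gagné for Pareto UCB1\*, on stochastic multi-objective bandits with independent reward vectors in $[0,1]^N$. We compare each suboptimal arm directly with an arm that dominates it, and index this comparison by the play counts of the two arms. A single application of the scalar Hoeffding inequality then suffices, and both the usual three-way case distinction and the sum over episodes disappear. The logarithmic term of the bound is unchanged, while its additive constant drops from $1+\pi^2/3$ to $3/2$.

## 1 Multi-Objective Multi-Armed Bandit

A Multi-Objective Multi-Armed Bandit (MO-MAB) [1] has a finite set of arms $\mathcal K$ and $N$ objectives. The $n$-th play of arm $k$ returns a vector $\boldsymbol x_{k,n}\in[0,1]^N$. These vectors are independent, and those of arm $k$ share an unknown distribution with mean $\boldsymbol\mu_k=[\mu_{k,1},\ldots,\mu_{k,N}]$. This is the standard model in which every play gives a fresh draw from the chosen arm. The coordinates within a vector may be dependent.

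We write $\boldsymbol v\succ\boldsymbol w$, and say that $\boldsymbol v$ strictly dominates $\boldsymbol w$, when $v_i>w_i$ for all $i$. An arm is optimal when no mean vector strictly dominates its own, and $\mathcal K^*$ is the set of optimal arms. The gap of arm $k$ is the least amount that must be added to all its coordinates to escape strict domination:

$$
\Delta_k=\max_{a\in\mathcal K}\ \min_{1\le i\le N}\ (\mu_{a,i}-\mu_{k,i}). \tag{1}
$$

It is zero on $\mathcal K^*$ and positive elsewhere.

One arm is played in each episode $t=1,2,\ldots$, and $n_k(t)$ counts the plays of arm $k$ before episode $t$. The expected regret of the first $T$ episodes is

$$
\mathbb E[R(T)]=\sum_{k\notin\mathcal K^*}\Delta_k\,\mathbb E[n_k(T+1)]. \tag{2}
$$

Durand et al. [2] use the smaller count $n_k(T)$, so a bound on Equation 2 also bounds their regret.

## 2 Pareto UCB1\*

Drugan and Nowé [1] introduced Pareto UCB1 as a vector-valued version of UCB1 [3]. Its exploration bonus involves the unknown quantity $|\mathcal K^*|$. Durand et al. [2] removed this dependence by comparing each suboptimal arm with a single dominating arm $k^*$. Their Pareto UCB1\*, recalled in Algorithm 1, uses the bonus

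$$
c_n(t)=\sqrt{\frac{2\ln(t\sqrt[4]{N})}{n}}.
$$

---

**Algorithm 1** Pareto UCB1\* [2]

In each episode $t=1,2,\ldots$:

1. For each arm $k$, let $\hat{\boldsymbol\mu}_k(t)$ be the average of its observed rewards. For each objective $i$, set $u_{k,i}(t)=\hat\mu_{k,i}(t)+c_{n_k(t)}(t)$, or $u_{k,i}(t)=+\infty$ if $n_k(t)=0$.
2. Form $\mathcal C(t)=\{k : \text{no arm } a \text{ has } \boldsymbol u_a(t)\succ\boldsymbol u_k(t)\}$.
3. Play an arm drawn uniformly from $\mathcal C(t)$.

---

Step 2 follows Definition 1 and the proof in [2]. The pseudocode there has $\hat{\boldsymbol\mu}$ in place of $\boldsymbol u$, a misprint that would leave the bonus unused.

The main theorem of [2] states that

$$
\mathbb E[R(T)]\le\sum_{k\notin\mathcal K^*}\frac{8\ln(T\sqrt[4]{N})}{\Delta_k}+\Big(1+\frac{\pi^2}{3}\Big)\sum_{k\notin\mathcal K^*}\Delta_k. \tag{3}
$$

Its proof follows Auer et al. [3] and gives three possible reasons for a play of $k$: arm $k^*$ is underestimated, arm $k$ is overestimated, or the bonus of $k$ is still large. The first two are controlled by separate vector tail bounds, which are then summed over the episode and both play counts.

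The simplest earlier route to Equation 3 that we know is the single-objective proof of Bubeck and Cesa-Bianchi [4, Theorem 2.1], with a union bound over objectives added. It keeps the three cases and the two tail bounds. For each of the two arms, it takes a union bound over play counts within every episode and then sums over episodes. Arguments based on one global good event, such as [5], use a bonus with a fixed confidence level, which Algorithm 1 does not have.

## 3 A Pairwise Analysis

Our proof never asks whether either arm is well estimated. It looks only at the difference of their averages, and rests on two observations. First, if the arms have been played $s$ and $r$ times, the sum of their bonuses is a confidence radius for that difference. Second, the current episode exceeds $s+r$, so this radius has a lower bound that does not involve the episode.

We take the choice of $k^*$ from [2]. Replacing the episode by a sum of play counts is an idea of Audibert, Munos, and Szepesvári [6], whose analysis is the closest to ours. They obtain tail bounds of the same order as Equation 4 below for UCB1, but they separate the two arms by a threshold and treat each one on its own. Confidence bounds on differences also have precedents, for instance in Pareto set identification [7]. Our contribution is to combine these ideas so that one family of events carries the whole proof.

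**Theorem 1.** *Consider the MO-MAB of Section 1, with independent rewards in $[0,1]^N$, and let $T\ge1$. Under Algorithm 1, for every $k\notin\mathcal K^*$ and every integer $s>l_k:=8\ln(T\sqrt[4]{N})/\Delta_k^2$,*

$$
\mathbb P[n_k(T+1)>s]\le\frac1{3s^3}. \tag{4}
$$

*Consequently,*

$$
\mathbb E[R(T)]\le\sum_{k\notin\mathcal K^*}\frac{8\ln(T\sqrt[4]{N})}{\Delta_k}+\frac32\sum_{k\notin\mathcal K^*}\Delta_k,
$$

*and in particular Equation 3 holds.*

**Fact 1** (Hoeffding [8, Theorem 2])**.** *Let $S$ be a sum of independent real random variables taking values in intervals of lengths $b_1,\ldots,b_M$. For $\lambda>0$,*

$$
\mathbb P[S-\mathbb E[S]\ge\lambda]\le\exp\Big(-2\lambda^2\Big/\sum_{m=1}^M b_m^2\Big).
$$

**Definition 1** ($k^*$, $D_{s,r,i}$)**.** *Fix $k\notin\mathcal K^*$ and let $k^*$ attain the maximum in Equation 1. Let $\bar x_{a,i}(n)$ be the average of coordinate $i$ over the first $n$ outcomes of arm $a$. For integers $s,r\ge1$, set*

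$$
D_{s,r,i}=\bar x_{k,i}(s)-\bar x_{k^*,i}(r)+\Delta_k.
$$

*By the choice of $k^*$, we have $\mathbb E[D_{s,r,i}]\le0$ for every objective $i$.*

*Proof of Theorem 1.* Fix an integer $s>l_k$. Suppose that arm $k$ receives its $(s+1)$-th play in some episode $t\le T$, and let $r=n_{k^*}(t)$. Then $s+r<t$, and $s>l_k$ gives $\Delta_k\ge2c_s(t)$. Since $k\in\mathcal C(t)$, some objective $i$ has $u_{k,i}(t)\ge u_{k^*,i}(t)$. The left side is finite, so $r\ge1$. For this objective,

$$
D_{s,r,i}\ \ge\ \Delta_k-c_s(t)+c_r(t)\ \ge\ c_s(t)+c_r(t)\ \ge\ \sqrt{2\Big(\frac1s+\frac1r\Big)\ln\big((s+r)\sqrt[4]{N}\big)}\ =:\ \lambda_{s,r},
$$

where the last inequality uses $\sqrt y+\sqrt z\ge\sqrt{y+z}$ and $t>s+r$. Thus $n_k(T+1)>s$ implies that $D_{s,r,i}\ge\lambda_{s,r}$ for some $r\ge1$ and some $i$.

For fixed $s,r,i$, the variable $D_{s,r,i}$ is a constant plus $s+r$ independent terms. Their squared interval lengths add up to $s/s^2+r/r^2=1/s+1/r$. Since its mean is nonpositive, Fact 1 and a union bound give

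$$
\mathbb P[n_k(T+1)>s]\le\sum_{r\ge1}\sum_{i=1}^N\exp\Big(-\frac{2\lambda_{s,r}^2}{1/s+1/r}\Big)=\sum_{r\ge1}\frac1{(s+r)^4}\le\int_s^\infty\frac{dy}{y^4}=\frac1{3s^3}.
$$

This is Equation 4. At most $l_k+1$ integers lie in $[0,l_k]$, and $\sum_{s\ge1}s^{-3}\le1+\int_1^\infty y^{-3}dy=3/2$. Hence

$$
\mathbb E[n_k(T+1)]=\sum_{s\ge0}\mathbb P[n_k(T+1)>s]\le l_k+1+\sum_{s\ge1}\frac1{3s^3}\le l_k+\frac32.
$$

Multiplying by $\Delta_k$ and summing over $k\notin\mathcal K^*$ completes the proof. ∎

**Remark 1** (Other selection rules and bonuses)**.** The proof allows any choice of arm within $\mathcal C(t)$. It also allows $\sqrt[4]{N}$ to be replaced by $\sqrt[4]{A}$, in both the bonus and the bound, for any $A\ge N$: the union over objectives then contributes a factor $N/A\le1$. Taking $A=N|\mathcal K^*|$ recovers the bound of [1] for Pareto UCB1.

**Remark 2** (The denominator $n_k(t)+1$)**.** The algorithm and proof in [2] use the ordinary average, but Definition 2 there divides the reward sum by $n_k(t)+1$. Theorem 1 does not need this remark. We include it to show that Equation 3 holds under that reading too.

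Take $s,t,r,i$ as in the proof. Since $u_{k,i}(t)\ge u_{k^*,i}(t)$, one of the following holds.

- $u_{k,i}(t)\ge\mu_{k^*,i}$. Then $\bar x_{k,i}(s)\ge\mu_{k,i}+\Delta_k-c_s(t)\ge\mu_{k,i}+c_s(s+r)$. For fixed $s,r,i$, Fact 1 bounds the probability of this deviation by $1/(N(s+r)^4)$.
- $u_{k^*,i}(t)\le\mu_{k^*,i}$. With $c=c_r(s+r)$ and $\lambda=c-(1-c)/r$, this gives $\bar x_{k^*,i}(r)\le(1+1/r)(\mu_{k^*,i}-c)\le\mu_{k^*,i}-\lambda$. Here $\lambda>0$ because $c\ge1/r$, and $2r\lambda^2\ge2rc^2-4c(1-c)\ge2rc^2-1$. Fact 1 bounds the probability of this deviation by $e/(N(s+r)^4)$.

The same summation then yields the additive constant $1+(1+e)/2$, which is less than $1+\pi^2/3$.

## 4 Conclusion

We have proved the regret bound of Pareto UCB1\* for independent rewards in $[0,1]^N$ from one chain of inequalities and one application of Hoeffding's inequality. Working with the difference of two averages removes the case distinction, and indexing it by play counts removes the sum over episodes. The same argument lowers the additive constant to $3/2$ and gives a tail bound on the number of plays of each suboptimal arm.
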